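# Can Narrow Transformers Reason Logically? DPLL in Sublinear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan et al. (2024) built a decoder-only Transformer of width $O(p)$ that writes out the DPLL search on a 3-CNF formula with $p$ variables, using one forward pass per deduction. Linear width looks unavoidable, because a deduction can depend on the whole partial assignment. We show that it can be avoided. First, we construct a constant-depth softmax Transformer with random weights, of width $\tilde O(p^{0.98})$ and with $\tilde O(p^{1.98})$ parameters. On any given formula it generates the entire DPLL trace, with no extra tokens, except with probability $2^{-p^{0.02}}$. Second, width $O(\Delta)$ suffices deterministically when each variable occurs at most $\Delta$ times. Third, we identify the source of the saving. Conflict detection needs an $\Omega(p)$-bit cache per token if earlier reasoning tokens cache nothing about the formula, but only $\tilde O(p^{0.96})$ bits otherwise.

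## 1 Introduction

A Transformer with Chain-of-Thought (CoT) can simulate any algorithm if it may spend tokens on every machine step. Pan et al. (2024) showed that for satisfiability it can be much more economical. Their model examines all clauses in one forward pass, so its CoT records only assumptions, deductions and backtracking. To do this it places the whole partial assignment in one attention query, which costs width $\Theta(p)$ and $\Theta(p^2)$ parameters.

There is a natural argument that this cost is necessary. Asking whether an assignment falsifies a clause is a set-disjointness problem, so each forward pass should have to exchange $\Omega(p)$ bits with the formula. We show that the argument is valid for models organized like theirs and fails in general.

**Theorem 1.1 (Informal version of Theorem 4.2).** *A constant-depth Transformer with random weights and width $\tilde O(p^{0.98})$ generates the DPLL trace of any 3-CNF formula token for token, with overwhelming probability.*

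The missing work is done by earlier tokens of the trace. While emitting its own token, each position also computes part of a data structure, which later positions read from the key–value cache.

**Contributions.** We improve the width and parameter count of Pan et al. by a polynomial factor, at the cost of randomness, more heads and a larger constant depth. We give a simpler deterministic construction for formulas with few occurrences per variable. Finally, we prove that at logarithmic precision, hidden computation in earlier tokens is necessary for any polynomial saving.

## 2 Related Work

**Simulating algorithms with CoT.** Narrow Transformers can simulate Turing machines (Merrill & Sabharwal, 2024) and word RAMs (Li et al., 2026). Phua et al. (2026) study learned backtracking, with propagation left to an external solver. Ma & Sojoudi (2026) use linear width for depth-first search and motivate it by the number of possible visited sets.

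**How this work differs.** General simulations spend tokens on scanning clauses. We are not aware of an earlier construction that makes one deduction per token in sublinear width.

**Dynamic set disjointness.** The closest algorithmic work concerns the multiphase problem of Pătraşcu (2010). A family of sets is preprocessed, a set $T$ arrives, and one member of the family is then tested against $T$. Chattopadhyay et al. (2012) gave an $\tilde O(\sqrt n)$-bit protocol for its communication version on $n$ elements; see also Ko & Weinstein (2019). We borrow the idea that sets avoiding $T$ certify that their elements lie outside $T$. Larsen & Williams (2017) use all-zero submatrices in a similar way.

**How this work differs.** Those algorithms choose their certificates sequentially. We have constant depth, a causal mask, and no pause between updates and queries. We must also handle triples and deletions, and return a witness that does not depend on the random choices.

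**Hidden computation and lower bounds.** Wu et al. (2024) ask whether models precompute for future tokens. We adapt their term *myopic*. Pfau et al. (2024) study computation in filler tokens. Our lower bound uses the communication method of Sanford et al. (2023).

## 3 Preliminaries

**Transformers.** We use the architecture of Pan et al. Position $i$ receives a token embedding of dimension $d_{\rm emb}$, with the number $i$ added in one coordinate. There are $L$ residual blocks. Each has $H$ softmax heads of dimension $d_h$, attending to positions $j\le i$, followed by a ReGLU MLP. Decoding is greedy from a linear output layer. We count all matrix entries as parameters. The notation $\tilde O$ hides powers of $\log(pc)$, and logarithms are binary.

**Formulas and traces.** A formula has at most $p$ variables and $c$ clauses. Each clause has one to three literals on distinct variables. The prompt is `[BOS]`, then the clauses, each terminated by `0`, then `[SEP]`. Every literal is one token. In the CoT, `D` announces a decision and `[BT]` announces backtracking. An *attempt* is the run of tokens following a `[SEP]` or `[BT]`. Its tokens have *times* $1,2,\dots$, and the opening separator has time $0$.

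## 4 Transformers and SAT: Deduction in Sublinear Width

The trace format of Pan et al. leaves the choice of literals free. We fix it using an order on the literals.

**Definition 4.1 (DPLL trace).** Regard the literals of the current attempt as true. The next token is given by the first applicable rule.

1. After `[BT]`, copy the previous attempt up to but excluding its last `D`. Then output the negation of the literal that followed that `D`.
2. If a clause is false, output `[BT]` if the attempt contains a `D`, and `UNSAT` otherwise.
3. If every clause contains a true literal, output `SAT`.
4. If some clause has one unassigned literal and all its other literals are false, output the least such *unit literal*.
5. Output `D` if the last token is not `D`. Otherwise output the least unassigned literal occurring in a clause with no true literal.

This is DPLL with eager unit propagation. It decides satisfiability in $O(p2^p)$ tokens.

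**Theorem 4.2 (DPLL in sublinear width).** *For all $p,c\ge2$ there is a distribution over Transformers with*
$$L=O(1),\qquad H=\tilde O(p^{0.02}),\qquad d_{\rm emb}=\tilde O(p^{0.98}),$$
*and $\tilde O(p^{1.98})$ parameters of $O(p+\log c)$ bits each, such that the following holds. For every formula, greedy decoding outputs exactly its DPLL trace with probability at least $1-2^{-p^{0.02}}$.*

Remarks on Theorem 4.2:

- The vocabulary, positional encoding, CoT format and bit length are those of Pan et al.
- The probability refers to the whole trace, even when that trace is exponentially long.
- The formula and its clause order are arbitrary, but are fixed before the weights are drawn.

**Proof Sketch.** We first express rules 2–5 as one search problem. Let $g$ be the least power of two that exceeds a large absolute constant and satisfies $g^{25}>2p$. Put
$$n=g^{25}=\Theta(p),\qquad B=g^{24},\qquad W=g^{19},\qquad w=g^3.$$

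**Definition 4.3 (Edges and boxes).** Identify the literals with the first $2p$ elements of $V=[n]$, and regard the other elements as permanently false. Pad each clause to length three with one of these, $\bot$. The three cyclic rotations of a padded clause are its *edges*.

At time $t$, let $\mathrm{False}_t$ be the set of false elements, $\mathrm{Free}_t$ the set of unassigned literals, and $\mathrm{Open}_t$ their union. The three *boxes* are
$$\mathrm{False}_t^3,\qquad \mathrm{False}_t^2\times\mathrm{Free}_t,\qquad \mathrm{Open}_t^2\times\mathrm{Free}_t.$$
An edge is *live* for a box if it lies in that box.

The first box has a live edge exactly when some clause is false. The third coordinates of the live edges in the other two boxes are the candidates for rules 4 and 5. If no clause is false, rule 3 applies exactly when the third box has no live edge. It therefore suffices to find the least third coordinate of a live edge, or to report that none exists.

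Write a box as $T_t^1\times T_t^2\times T_t^3$. Each factor is monotone in $t$, and a token $\ell$ changes the membership only of $\ell$ and $\neg\ell$.

The main difficulty is to compare all edges through a given pair with an old assignment, without loading that assignment. The following random decomposition solves this.

**Definition 4.4 (Sampled decomposition).** Draw the following samples independently, uniformly and with replacement:

- $Q$, consisting of $\lceil g^6/\log n\rceil$ elements of $V$;
- $P_k$, consisting of $g^4$ elements of $V$, for $k=1,\dots,14$;
- $R_k$, consisting of $g^{4+k}$ elements of $V^2$, for $k=1,\dots,14$.

Fix a multiset $\mathcal E$ of edges, a box, a time $t_0$ and a *direction* $r\in\{1,2,3\}$. Put $T=T^r_{t_0}$. Write an edge $e$ as $(\rho,a)$, where $a=e_r$ and the *line* $\rho\in V^2$ consists of the other two coordinates. Define
$$S_\rho=\{a:(\rho,a)\in\mathcal E\},\qquad \tau_\rho=\min(S_\rho\cap Q\cap T),\qquad S'_\rho=\{a\in S_\rho:a\le\tau_\rho\},$$
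with $\min\emptyset=\infty$. An edge is *kept* if $a\in S'_\rho$ in all three directions.

Starting from $\mathcal L_0=V^2$, put
$$J_k=R_k\cap\mathcal L_{k-1},\qquad U_k=\bigcup_{\sigma\in J_k}S'_\sigma,\qquad \mathcal L_k=\{\rho\in\mathcal L_{k-1}:S'_\rho\cap P_k\not\subseteq U_k\},$$
and let $U=\bigcup_kU_k$.

An edge $(\rho,a)$ is *$k$-early* if $S_\rho\cap(P_k\setminus U_k)$ has no element smaller than $a$. It is *late* if it is $k$-early for no $k$. Let $K_\rho$ be the set of $a\in S_\rho$ such that, for some $k$, the edge $(\rho,a)$ is $k$-early and $a\notin U_k$.

In particular, every edge that is not late has $a\in U\cup K_\rho$.

**Lemma 4.5.** *Fix $t$ with $t_0\le t\le t_0+3W$. With probability $1-O(1/\log n)$, the following hold in all three directions.*

1. *If $\mathcal E$ has an edge live at time $t$, then one with least third coordinate is kept.*
2. *$|K_\rho|=\tilde O(B/w)$ for every line $\rho$.*
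3. *$|U\cap T|=\tilde O(B)$.*
4. *At most $g^{36}\log n$ lines contain a kept late edge.*

By part 1 it is enough to track the kept edges. By parts 2 and 3, on any $O(w)$ lines the edges that are not late can be checked against $T$ in width $\tilde O(B)$. By part 4, earlier positions have room to tabulate the late edges. This gives a correct step with constant probability in width $\tilde O(B)=\tilde O(p^{0.96})$.

About $\sqrt g$ independent copies protect the first $2^{O(\sqrt g)}$ steps. By then the context is long enough to hold an exhaustive lookup table, and a deterministic method of width $O(n/\sqrt g)$ takes over. Appendix A gives the full proof.

## 5 Implementing the Construction with Attention Programs

We describe the model in a small language, in the spirit of RASP (Weiss et al., 2021) and the PARAT tool of Pan et al.

**Definition 5.1 (Attention program).** Each position $i$ holds integer registers, initially $i$ and a vector determined by its token. There are constantly many stages. A stage creates new registers from existing ones by parallel operations of four kinds.

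- **Gate:** an integer affine combination, a product of two registers, or $\mathbf 1[x\ge1]$.
- **Staircase of size $m$:** $\sum_{k=1}^m\mathbf 1[x\ge\theta_k]$, for integer constants $\theta_k$.
- **Division:** $\lfloor x/q\rfloor$ clipped to $[0,i-1]$, for an integer constant $q\ge1$.
- **Sum:** the sum of a vector of registers over the positions $2\le j\le i$ that pass a *test*. A test is a conjunction of conditions "if $\mu_i=\nu_j=1$ then $x_i=y_j$", where $\mu,\nu$ are Boolean registers.

The *width* of the program is its number of registers plus its number of conditions. Its *heads* are its sums and divisions.

**Lemma 5.2.** *Consider a program of width $d$, with $H$ heads and total staircase size $m$, in which one register names the next token. Suppose $2^b$ bounds $d$, $m$, the vocabulary size, the input length and the absolute values of all constants. Then a Transformer with $O(1)$ layers, $H$ heads, $d_{\rm emb},d_h=O(d)$, MLP dimension $O(d+m)$ and $O(b)$-bit integer weights predicts the same token. It still does so if every head output is perturbed by at most $2^{-Cb}$ per coordinate, for a suitable constant $C$.*

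A simple application needs no sampling.

**Proposition 5.3.** *For all $p,c,\Delta$ there is a single Transformer with $O(1)$ layers and $d_{\rm emb},H=O(\Delta)$ that generates the DPLL trace of every formula in which each variable occurs at most $\Delta$ times.*

Uniformly random formulas with $O(p)$ clauses have $\Delta=O(\log p)$ with high probability. Logarithmic width therefore suffices for almost all such formulas, including those at the densities used in the experiments of Pan et al.

## 6 Can a Myopic Transformer Be Narrow?

### 6.1 A Separation for Conflict Detection

In *conflict detection*, the prompt is followed by a list of literals on distinct variables. The next token must say whether the list falsifies a clause. This is one of the operations in the parallel-processing lemma of Pan et al.

**Definition 6.1.** A possibly random Transformer detects conflicts *with precision $b$* if, for every input, the following holds with probability at least $2/3$. However the head outputs are perturbed by up to $2^{-b}$ per coordinate, the answer is correct and all query, key and value entries have absolute value at most $2^b$.

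It does so *myopically* if this remains true after the keys and values at the listed literals, other than the last, are replaced by suitable vectors that depend only on the list, the prompt length and the weights.

The construction of Pan et al. is organized myopically. In its hard-attention idealization, keys and values at trace positions hold only tokens, position pointers and the encoded assignment.

Put $\mathcal C=LHd_h(b+\log p)$, which measures the cache size per token in bits.

**Theorem 6.2.** *Myopic conflict detection requires $\mathcal C=\Omega(\min(p,c))$ at every depth, even if each variable occurs at most once. Without myopia, constant depth, $b=O(\log(pc))$ and $\mathcal C=\tilde O(p^{0.96})$ suffice.*

### 6.2 Limitations

We do not determine the optimal exponent, and the hidden constants make the main construction impractical. We do not know whether one deterministic model of width $p^{1-\Omega(1)}$ can handle all formulas. The lower bound concerns arbitrary supplied assignments, and it does not constrain the width when $b=\Theta(p)$.

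## A Proofs

### A.1 Proof of Lemma 4.5

**Part 1.** At most $6W$ elements change membership between times $t_0$ and $t$. The sample $Q$ contains one of them with probability at most $6W|Q|/n=O(1/\log n)$. Suppose it contains none, and take the live edge with lexicographically least $(e_3,e_2,e_1)$. If this edge were not kept, replacing one coordinate by the smaller element $\tau_\rho\in Q\cap T$ would give a smaller live edge.

**Part 2.** The sample $P_k$ is independent of $U_k$. The $k$-early elements of $S_\rho\setminus U_k$ form an initial segment of that set, ending at its first element in $P_k$ if there is one. The segment is longer than $3g^{21}\log n$ with probability at most $n^{-3}$. Since $g^{21}=B/w$, a union bound over $k$ and $\rho$ proves part 2.

The same argument applied to $Q$ shows that, with probability $1-O(1/n)$,
$$|S'_\rho\cap T|=\tilde O(W)\quad\text{for every }\rho. \tag{1}$$

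**Parts 3 and 4.** Condition on $Q$ and on the samples of rounds before $k$. Let $f_an^2$ be the number of lines $\rho\in\mathcal L_{k-1}$ with $a\in S'_\rho$. Then
$$\Pr[a\notin U_k]=(1-f_a)^{g^{4+k}},\qquad |\mathcal L_k|\le n^2\sum_{a\in P_k\setminus U_k}f_a.$$
Using $f(1-f)^m\le1/m$ and the independence of $P_k$ and $R_k$, we get $\mathbb E|\mathcal L_k|\le n^2g^{-k}$. This also holds for $k=0$. Consequently
$$\mathbb E|J_k|\le g^{4+k}g^{-(k-1)}=g^5,\qquad \mathbb E|\mathcal L_{14}|\le g^{36}.$$
By Markov's inequality, with probability $1-O(1/\log n)$ none of these sizes exceeds its bound by more than a factor $\log n$. Together with (1), this gives $|U\cap T|=\tilde O(g^5W)=\tilde O(B)$.

Finally, let $(\rho,a)$ be kept and late. For every $k$ there is $y\in S_\rho\cap(P_k\setminus U_k)$ with $y<a\le\tau_\rho$, so $y\in S'_\rho$. Induction on $k$ gives $\rho\in\mathcal L_{14}$. ∎

### A.2 Useful Lemmas for Transformers

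**Proof of Lemma 5.2.** There are constantly many stages, so all registers are bounded by $2^{O(b)}$. Give each register its own residual coordinate. ReGLU computes affine maps, and also
$$xy=x\,\mathrm{ReLU}(y)-x\,\mathrm{ReLU}(-y).$$
For integer $x$ it computes
$$\mathbf 1[x\ge\theta]=\mathrm{ReLU}(x-\theta+1)-\mathrm{ReLU}(x-\theta).$$
These maps enlarge an error $\varepsilon\le1$ by a factor of at most $2^{O(b)}$.

For a sum, let $\pi_{ij}=\sum\mu_i\nu_j(x_i-y_j)^2$, with one term per condition. This is a nonnegative integer, and it vanishes exactly when $j$ passes. After preparatory gates, it is an inner product with three coordinates per condition.

Multiply keys and values by the embedding bit "this token is not `[BOS]`". That bit carries no error, so they vanish exactly at position 1. Using one more coordinate, give position 1 the logit $\Lambda$ and position $j\ge2$ the logit $-\Lambda\pi_{ij}$. Multiply the head output by the integer nearest $e^\Lambda$.

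The softmax denominator is $e^\Lambda+O(2^b)$. If the inputs have a small error $\varepsilon$, passing positions have unnormalized weight $1\pm2^{O(b)}\Lambda\varepsilon$, and failing positions have weight at most $2e^{-\Lambda}$. We therefore obtain the required sum with error $2^{O(b)}(\Lambda\varepsilon+e^{-\Lambda})$.

For a division, use the value $j-1$ and the logit $-\Lambda\,(2q(j-1)+q-1-2x)^2$. The expression in parentheses has absolute value at most $q-1$ when $j-1=\lfloor x/q\rfloor$, and at least $q+1$ at every other integer. Hence the clipped quotient is the unique maximizer, with a logit gap of at least $\Lambda$. The same error bound follows.

Take $d_h$ to be a perfect square and absorb $\sqrt{d_h}$ into the queries. Let $\Lambda$ be a large integer multiple of $b$. After all stages the error is $2^{O(b)}\Lambda^{O(1)}e^{-\Lambda}<1/4$. Perturbing head outputs by $e^{-2\Lambda}$ preserves this bound. If $o$ is the output register, giving token number $v$ the logit $2vo-v^2$ selects the right token. ∎

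We use four consequences of Definition 5.1 throughout.

**Local operations.** Comparisons and AND or OR of any number of bits take $O(1)$ gates each. A one-hot encoding takes $O(1)$ gates per coordinate. The minimum or median of $k$ numbers takes $O(k^2)$ gates, by comparing all pairs. Each of these needs $O(1)$ stages.

**Set tests.** A test can require a bit vector at $i$ to be disjoint from a bit vector at $j$: use $x_i=1$ and $y_j=0$ in each condition. In particular, it can require a one-hot label at $j$ to belong to a set stored at $i$.

**Boolean combinations.** By inclusion–exclusion, a sum under any Boolean combination of $O(1)$ tests takes $O(1)$ heads.

**Sketches (Bloom, 1970).** Fix a sufficiently large $B'=\tilde O(B)$. Draw $10\log n$ independent random functions $V\to[2B']$, and let $\phi(a)$ concatenate the one-hot encodings of their values at $a$. A *sketch* of $K\subseteq V$ is a combination of the vectors $\phi(a)$, $a\in K$, with positive coefficients.

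To test whether $a\in K$, require $\phi(a)$ to be disjoint from the zero coordinates of the sketch. Members always pass. If $|K|\le B'$ and $K$ is independent of the functions, a given nonmember passes with probability at most $n^{-10}$.

### A.3 Theoretical Construction

**Embedding and parsing.** The embedding of a literal $\ell$ contains all the per-element tables we use, such as $\phi$, for both $\ell$ and $\neg\ell$. The entries for $\bot$ are constants. Counting `0` tokens gives clause numbers, and counting within a clause gives the rank of each literal. Each terminating `0` can then fetch its clause and the associated tables. Attempt numbers and times are obtained in the same way.

**Hosts.** A clause position cannot see later clauses. We handle this with delayed dyadic blocks, following Bentley & Saxe (1980). At level $\lambda=0,\dots,\lfloor\log c\rfloor$, cut the clauses into consecutive blocks of size $2^\lambda$. The *host* of clause $k$ at this level is the terminator of clause $k+2^\lambda-1$. It fetches clause $k$, and it can attend to the terminators of that clause's entire block.

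Suppose the formula has $c'$ clauses. At level $\lambda$, all hosts exist for the first
$$q_\lambda=\max\{0,\lfloor(c'+1)/2^\lambda\rfloor-1\}$$
blocks. Choose the last two of these blocks, or all of them if there are fewer than two. We have $q_0=c'$ and $q_\lambda\le2q_{\lambda+1}+2$, and $q_\lambda=0$ beyond the last level. Hence the chosen blocks cover every clause.

**Pieces.** Cut $V$ into $O(\log c)$ *ranges*, which are intervals of length at most $\lceil n/\log(c+1)\rceil$. A *piece* consists of the edges that come from one chosen block by one rotation and have third coordinate in one range. There are $O(\log^2c)$ pieces, each with at most $c$ edges, and together they cover all edges.

Each piece uses separate registers. Hosts work for whichever block they host. Trace positions compute the chosen block number and include it in every test over hosts.

**Lemma A.1 (Parallel deduction in sublinear width).** *Fix a box and positive integer weights $\omega(e)$ depending only on $e_3$. For each piece there is a random program, of width $\tilde O(B)$ and with $O(\log n)$ heads, with the following property. Fix any input whose current attempt has at most $2p$ tokens and no repeated variable. With probability at least $0.9$, the last position outputs the total weight of a collection of live edges of the piece. If the piece has a live edge, this collection contains one with least third coordinate.*

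**Proof.** Apply Definition 4.4 with $\mathcal E$ equal to the piece. The samples are constants of the program. Put $R=\bigcup_kR_k$ and $P=\bigcup_kP_k$, and cut $V$ into intervals $V_1,\dots,V_g$ of length $B$. Steps stated for one direction are performed for all three. We first assume that the conclusions of Lemma 4.5 hold and that no sketch gives a false positive.

**Step 1: Reading the attempt.** Let $t'$ be a multiple of $w$ that is at most the current time $t$. The condition "time at most $t'$" is a set test on the one-hot encoding of $\lceil\text{time}/w\rceil$, which has $O(B)$ coordinates. Each token knows which elements it changes, and membership in $T^r_0$ is a comparison. So $O(1)$ sums over the attempt give any of the following:

- the bit vector of $T^r_{t'}\cap Q$;
- the bit vector of $T^r_{t'}\cap V_\beta$, for one chosen $\beta$;
- a sketch of the elements whose membership changed between $t'$ and a later time, which may be $t$, $t-1$, or another such multiple of $w$.

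If $t\le2W$, at most $4W$ elements have changed since time $0$. Their sketches decide liveness, and we output the weight of all live edges. The remaining steps handle $t>2W$.

**Step 2: Host features.** The host of $(\rho,a)$ computes the bits
$$\mathbf 1[y\in S_\rho,\ y<a]\quad(y\in Q\cup P),\qquad \mathbf 1[a\in S_\sigma,\ a\le\tau]\quad(\sigma\in R,\ \tau\in Q\cup\{\infty\}).$$
Both families come from sums over the terminators of its block, followed by gates. The first sum selects edges of the piece on line $\rho$. The second selects those with $r$-th coordinate $a$. There are $O(g^{18}\cdot g^6)=O(B)$ bits.

**Step 3: Epochs.** For each multiple $t_0\ge0$ of $W$, the times in $(t_0,t_0+3W]$ form an *epoch*. A position belongs to at most three epochs. It uses separate registers for them, indexed by $t_0/W\bmod3$. From now on we describe one epoch.

Every position in the epoch obtains $Q\cap T$ from Step 1. One sum over hosts gives it the $O(B)$ bits $\mathbf 1[y\in S_\sigma]$ for $\sigma\in R$ and $y\in Q\cup P$. These determine each $\tau_\sigma$ and each $S'_\sigma\cap P$. Fourteen rounds of AND and OR gates then compute $J_k$, $P_k\cap U_k$ and $R\cap\mathcal L_k$, using $O(B)$ gates in total.

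Three properties of an edge are now disjointness tests against its host's features:

| Property | Set held by the querying position |
|---|---|
| $a\in S'_\rho$ | $Q\cap T$ |
| $(\rho,a)$ is $k$-early | $P_k\setminus U_k$ |
| $a\notin U_k$ | $\{(\sigma,\tau_\sigma):\sigma\in J_k\}$ |

Thus "kept", "late", "$a\in U$" and "$a\in K_\rho$" are Boolean combinations of $O(1)$ tests. All positions of the epoch agree on them.

**Step 4: Line tables.** Index the first $W$ positions of the epoch by $(\beta,\eta)\in[g]\times[g^{18}]$. Draw independent hash functions $h:V^2\to[g^{18}]$ and $h':V^2\to[B\log^2n]$. Each has the form $(x,y)\mapsto f(x)+f'(y)$ modulo the size of its range, with independent uniform tables $f,f'$. Hosts can evaluate these functions, and two distinct lines collide with probability one over the range size.

Position $(\beta,\eta)$ loads $T\cap V_\beta$. It sums $\omega(e)$ times the one-hot encoding of $h'(\rho)$, over kept late edges with $a\in T\cap V_\beta$ and $h(\rho)=\eta$. This is done for $10\log n$ independent pairs $(h,h')$, as in the count-min sketch (Cormode & Muthukrishnan, 2005).

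The position also sums $\phi(a)$ over edges with $a\in U\cap T\cap V_\beta$. Every element of $U$ occurs in an edge. Adding these last vectors over the $W$ positions therefore gives a sketch of $U\cap T$.

**Step 5: Line queries.** Consider a position after time $t_0+W$ that has a test for a set $I$ of at most $4w$ lines. We show how it computes the total weight of the kept edges $(\rho,a)$ with $\rho\in I$ and $a\in T$.

*Edges that are not late.* Summing $\phi(a)$ over edges with $\rho\in I$ and $a\in K_\rho$ gives a sketch of $K=\bigcup_{\rho\in I}K_\rho$. This set has size $\tilde O(B)$. Using its sketch in a sum over the attempt, the position obtains a sketch of the set $K'$ of elements of $K$ whose membership changed by time $t_0$.

An edge on $I$ that is not late has $a\in U\cup K$. For such an edge,
$$a\in T\iff a\in U\cap T\ \text{ or }\ a\in K\cap(T^r_0\,\triangle\,K').$$
The right side is a Boolean combination of available tests, so these edges can be summed directly.

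*Late edges.* We may omit empty lines from $I$. Sums over the hosts on $I$ give the bit vectors of $h(I)$ and $h'(I)$. Add the table vectors of all positions with $\eta\in h(I)$, and then add the coordinates in $h'(I)$.

The result is at least the required weight. It is exact unless some line $\rho\notin I$ containing a kept late edge has both $h(\rho)\in h(I)$ and $h'(\rho)\in h'(I)$. This happens with probability at most
$$g^{36}\log n\cdot\frac{4w}{g^{18}}\cdot\frac{4w}{B\log^2n}=\frac{16}{\log n}\le\frac12.$$
The minimum over all hash pairs is therefore exact except with probability $n^{-10}$.

**Step 6: Plane tables.** Identify sets and elements with their indicator functions, and define the trilinear form
$$\Phi(X,Y,Z)=\sum_{e\text{ kept}}\omega(e)X(e_1)Y(e_2)Z(e_3),\qquad \Phi_t=\Phi(T_t^1,T_t^2,T_t^3).$$

For each multiple $t_1$ of $w$ in $[t_0,t_0+3W)$, index the times $t_1+1,\dots,t_1+w$ by $(\beta_1,\beta_2,\beta_3)\in[g]^3$. The corresponding position loads $X_r=T^r_{t_1}\cap V_{\beta_r}$ for $r=1,2,3$. By sums over hosts it computes

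- the number $\Phi(X_1,X_2,X_3)$;
- the length-$B$ vector $(\Phi(u,X_2,X_3))_{u\in V_{\beta_1}}$, and its analogues in the other two directions.

A later position obtains $\Phi_{t_1}$ by adding the numbers. For one chosen $u$, it obtains $\Phi(u,T^2_{t_1},T^3_{t_1})$ by adding the vectors with $u\in V_{\beta_1}$ and selecting coordinate $u$.

**Step 7: Increments.** Consider a time $s\in(t_0+W,t_0+3W]$. Let $t_1=t_1(s)$ be the multiple of $w$ with $w<s-t_1\le2w$.

Changing one factor at a time expresses $\Phi_s-\Phi_{s-1}$ as a signed sum of at most six terms. Up to a permutation of directions, each term is $\Phi(u,Y,Z)$. Here $u$ is the current literal or its negation, and $Y,Z$ are the other two factors, each taken at time $s$ or $s-1$.

Let $Y_0,Z_0$ and $Y_1,Z_1$ be those factors at times $t_0$ and $t_1$. Trilinearity gives
$$
\begin{aligned}
\Phi(u,Y,Z)={}&\Phi(u,Y_1,Z_1)\\
&+\Phi(u,Y-Y_1,Z_0)+\Phi(u,Y_0,Z-Z_1)\\
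&+\Phi(u,Y-Y_1,Z-Z_0)+\Phi(u,Y_1-Y_0,Z-Z_1).
\end{aligned}
$$
By monotonicity, each difference is the indicator of a set times a known sign. These sets have at most $6W$ elements, and Step 1 sketches them. The sets for $Y-Y_1$ and $Z-Z_1$ have at most $4w$ elements.

The first row is read from Step 6. The second row consists of two line queries. The third row is summed directly over hosts using the sketches. So the position at time $s$ computes its increment without using any other increment.

**Step 8: Output.** At time $t>2W$, use the epoch with $2W<t-t_0\le3W$ and output
$$\Phi_t=\Phi_{t_1(t)}+\sum_{t_1(t)<s\le t}(\Phi_s-\Phi_{s-1}).$$
Every $s$ here exceeds $t_0+W$, so Step 7 applies. By Lemma 4.5(1), the output has the required form.

**Resources and error.** Each step takes $O(1)$ stages and reads only results of earlier steps, at the same or earlier positions. The width is $\tilde O(B)$, and there are $O(\log n)$ heads.

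For a fixed input, the output relies on one application of Lemma 4.5, on $O(w)$ line queries, and on $O(w)$ sketched sets. The intended sets and queries depend only on the input and the samples, so they are independent of all hash functions. Each sketch is tested on at most $n$ elements. The failure probability is $O(1/\log n)+O(wn\cdot n^{-10})$, which is below $0.1$ by the choice of $g$. ∎

### A.4 Correctness of Construction (Theorem 4.2)

**Decoding the least literal.** Let $z^*$ be the right endpoint of a piece's range, and set $\omega(e)=(c+1)^{z^*-e_3}\le2^n$. A nonempty collection of at most $c$ edges with least third coordinate $z$ has total weight in
$$\big[(c+1)^{z^*-z},\ (c+1)^{z^*-z+1}\big). \tag{2}$$
A staircase recovers $z$, and total weight zero means that the collection is empty. Taking the minimum over pieces solves the search problem for each box. The staircases have total size $\tilde O(p)$.

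Put $\kappa=\lceil\sqrt g\rceil$, $N_0=4c+2$ and $N_1=N_0+c\,27^\kappa$. The prompt has at most $N_0$ tokens.

**Positions up to $N_1$.** For each piece and box, run an odd number $\Theta(\kappa+\log c)$ of independent copies of Lemma A.1, and decode their median. Successful copies all lie in the same interval (2), or all equal zero. The median is therefore decoded correctly whenever a majority succeeds.

The trace of Definition 4.1 does not depend on the random choices. A Chernoff bound and a union bound over its prefixes of length at most $N_1$ show that, with a large enough constant in the number of copies, all medians are correct except with probability $2^{-\kappa}\le2^{-p^{0.02}}$.

**Positions after $N_1$.** Here we use exhaustive tabulation (Arlazarov et al., 1970). Split the variables into $\lceil p/\kappa\rceil$ groups of at most $\kappa$. Encode the assignment on group $\gamma$ as a ternary number $a_\gamma<3^\kappa$, with digit $0$ for an unassigned variable. Give $\bot$ its own group with code $0$. The vector of all codes is one sum over the attempt.

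Each position $i\in(N_0,N_1]$ has one further task. Using $O(\kappa)$ divisions, it reads $i-N_0-1$ as a clause number together with three $\kappa$-digit ternary numbers $\alpha_1,\alpha_2,\alpha_3$. It fetches that clause and reads the status of its $r$-th literal from $\alpha_r$. For each box, rotation and range, it stores the weight of the corresponding edge if that edge is live and ends in the range. Otherwise it stores zero. Positions outside $(N_0,N_1]$, and positions naming a nonexistent clause, store zero.

A position after $N_1$ sums these values under the conditions

> if the $r$-th literal belongs to group $\gamma$, then $\alpha_r=a_\gamma$,

taken over all $r$ and $\gamma$. Exactly one position passes for each clause. This gives the exact live weight for every box, rotation and range, and (2) applies again. The width used is $\tilde O(p/\kappa+\kappa)$, and no randomness is involved.

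**Choosing the token.** Rules 2–5 follow by gates from the three search results, the current token, and the number of `D` tokens in the attempt.

For rule 1, every `D` computes its rank among the `D` tokens of its attempt. A position in the next attempt counts them and retrieves the time $t^*$ of the last one. At time $t<t^*-1$ it copies the previous attempt's token at time $t+1$. At time $t=t^*-1$ it negates that attempt's token at time $t^*+1$. All these lookups are equality tests.

When all medians are correct, induction on the position shows that the program generates the entire trace.

**Size.** The program has width $d=\tilde O(\kappa B+p/\kappa)=\tilde O(p^{0.98})$ and $H=\tilde O(\kappa)$ heads. Its constants and the context length are at most $2^{O(p+\log c)}$. Lemma 5.2 gives a Transformer with $\tilde O(Hd^2+pd)=\tilde O(p^{1.98})$ parameters of the stated bit length. ∎

### A.5 Proof of Proposition 5.3

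Parse the input as in A.3, and let every literal in the prompt count the earlier occurrences of its variable. A literal in the trace uses these counts to fetch the at most $\Delta$ clauses containing its variable. It then looks up the status of their variables in the attempt. This takes $O(\Delta)$ sums of constant width.

Give edge $e$ the weight $(3c+1)^{n-e_3}$. Each trace position can now compute the change that its token causes in the total live weight of each box. The initial totals are sums over clauses, and one sum over the attempt adds the changes. There are at most $3c$ edges, so a staircase finds the least live third coordinate. Choose the token as in A.4 and apply Lemma 5.2. ∎

### A.6 Proof of Theorem 6.2

**Upper bound.** Apply Lemma A.1 to the first box with $\omega=1$. For each piece take the median of $O(\log c)$ copies, and report a conflict if some median is positive. This is correct with probability at least $2/3$. All constants and the input length are polynomial in $pc$. Lemma 5.2 gives $L=O(1)$, $H=\tilde O(1)$, $d_h=\tilde O(B)$ and precision $O(\log(pc))$.

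**Lower bound.** Deciding whether sets $X,Y\subseteq[m]$ held by two players intersect requires $\Omega(m)$ bits of communication, even with shared randomness and error $1/3$ (Kalyanasundaram & Schnitger, 1992). Let $m=\min(\lfloor p/3\rfloor,c)$. We may assume $d_h\le p$, since otherwise the bound is immediate.

For each $k\in[m]$, Alice writes the clause $x_k\lor y_k\lor z_k$ if $k\in X$, and $\neg x_k\lor y_k\lor z_k$ otherwise. Bob lists $\neg x_k$ and $\neg y_k$, followed by $\neg z_k$ if $k\in Y$ and by $z_k$ otherwise. Some clause is false exactly when $X\cap Y\ne\emptyset$.

The players draw the weights from their shared randomness. Alice computes the keys and values of the prompt. By myopia, Bob can supply those of the earlier listed literals. He then simulates the last position layer by layer.

For each head, Bob sends the query. Alice returns the logarithm of the softmax normalizer over her positions, together with their weighted mean value. Bob combines these with the contributions of his own positions.

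An error of at most $\delta\le1$ in the logits changes a softmax mean by $O(2^b\delta)$. Hence $O(b+\log p)$ bits per transmitted number determine the head output to within $2^{-b}$, which Definition 6.1 tolerates. The protocol uses $O(\mathcal C)$ bits and errs with probability at most $1/3$. Therefore $\mathcal C=\Omega(m)$. ∎
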